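# Limits of the no-harm guarantee for correcting an estimator of a multivariate monotone function

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting an estimator of a monotone function onto the monotone functions on a grid never increases its supremal error, and it preserves the coverage and average width of confidence bands. We determine how far this guarantee extends on regular square grids. We consider all corrections that map bands to bands, retain coverage and do not increase average width. We first show that, for every convex loss and every initial error, the projection has the smallest loss in this class in the worst case over the true function. We then show that, in dimension $d\ge2$, such a correction leaves an even convex loss unharmed on all fine dyadic grids if and only if the loss is invariant under rearrangement of the domain. This is false in dimension one. For seminorms on a single grid of side $m$, approximate invariance at resolution $k$ is forced exactly when $k^d=o(m^{d-1})$. Finally, for $d\ge2$ and even $m$, a seminorm that is inflated by at most a constant factor must lie, on centered errors, between multiples of the $L_1$ and supremum norms. In that setting, Marshall's lemma and the total variation bound fail by factors of exact order $m^{d-1}$ and $m$.

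## 1 Introduction

### 1.1 Background

An estimator $\theta_n$ of a component-wise monotone function $\theta_0$ is often not monotone itself. Westling, van der Laan and Carone (2018) studied the estimator $\theta_n^*$ obtained by isotonic regression of $\theta_n$ over a grid. Their Theorem 1 gives a guarantee that holds for every sample and needs no assumption on $\theta_n$. The supremal error over the grid does not increase, a confidence band that contains $\theta_0$ still does so after correction, and the average width of the band is unchanged.

The supremum norm is only one measure of error. An analyst who will integrate the estimate over regions cares about cumulative error. One who will report its increments cares about the total variation of the error, and one who uses variable-width bands cares about a weighted norm. In dimension one, isotonic regression increases neither of the first two (Marshall, 1970; Yang and Barber, 2019). It is therefore natural to ask for which losses the multivariate guarantee holds, and whether another correction with the same properties for bands would protect more of them.

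### 1.2 Contribution and organization of the article

In this article, we answer both questions on regular square grids. We call a correction *band-preserving* if it maps bands to bands, retains coverage of monotone functions and does not increase average width. We provide three general results.

1. For every convex loss and every initial error, no band-preserving correction improves on isotonic regression in the worst case over $\theta_0$ (Theorem 1).

2. In dimension $d\ge2$, the guarantee requires symmetry:

   (a) a band-preserving correction never increases a given even convex loss on fine dyadic grids if and only if the loss is invariant under permutations of the grid cells (Theorem 2);

   (b) for seminorms on one grid of side $m$, approximate invariance under permutations of $k^d$ coarse cells is forced exactly when $k^d=o(m^{d-1})$ (Theorem 3).

3. When a seminorm may be inflated by a constant factor (Theorem 4):

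   (a) the smallest such factor is determined, up to powers, by the effect of averaging along line segments;

   (b) for $d\ge2$ and even $m$, a bounded factor forces the seminorm to lie between the $L_1$ and supremum norms on centered errors.

In the sense of 3(b), the supremum norm used by Westling et al. is already the strongest possible choice. Sections 2 and 3 contain these results, and Section 4 applies them to the three losses mentioned above. Proofs are in the appendices.

### 1.3 Earlier contraction results

Theorem 1.6.1 of Robertson, Wright and Dykstra (1988) implies that isotonic regression never increases a permutation-invariant convex loss. Chernozhukov, Fernández-Val and Galichon (2009) proved $L_p$ inequalities for rearrangement, sequential isotonization and their mixtures, and Chen et al. (2018) treated other shape constraints. These results give sufficient conditions. Chernozhukov et al. also observed that no one procedure is best at every true function. Theorem 1 shows that one procedure is best in the worst case, for all convex losses at once.

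The closest work is that of Yang and Barber (2019). They proved that univariate isotonic regression is a contraction in a seminorm if and only if averaging two neighboring entries never increases the seminorm. Permutation-invariant seminorms satisfy this condition, but so do many others, including their sliding window norms. Proposition 1 below is a multivariate counterpart of their criterion. The main new finding is that for $d\ge2$ the non-symmetric examples disappear as the grid is refined, whichever band-preserving correction is used.

We borrow three tools. The proof of Lemma 1(iii) is the argument of Crandall and Tartar (1980). The lower bound in Theorem 3 uses an inequality of Gollin et al. (2024). Lemma 4 uses the principle of counter-current heat exchange, by which repeated partial equalization can almost swap the contents of two reservoirs (Mishchenko and Pshenichka, 2017; Kolmes and Fisch, 2020). In our setting only connected subsets of the grid can be equalized, and this is where the dimension enters.

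## 2 Main results

### 2.1 Definitions and statistical setup

Let $G=G_m:=\{1,\dots,m\}^d$, $m\ge2$, carry the component-wise order, and let $\Theta\subset\mathbb R^G$ be the cone of non-decreasing functions. We write $\langle f,g\rangle:=\sum_tf(t)g(t)$, $\|f\|_1:=m^{-d}\sum_t|f(t)|$ and $\|f\|_\infty:=\max_t|f(t)|$. A function is *centered* if its sum is zero.

A *correction* is any map $T:\mathbb R^G\to\Theta$. It is *band-preserving* if, whenever $\ell\le u$:

**(T1)** $T\ell\le Tu$;

**(T2)** every $\theta\in\Theta$ with $\ell\le\theta\le u$ satisfies $T\ell\le\theta\le Tu$;

**(T3)** $\sum_t(Tu-T\ell)(t)\le\sum_t(u-\ell)(t)$.

Condition (T1) says that the corrected band is a band. Conditions (T2) and (T3) are the coverage and average-width properties in Theorem 1(iv)–(v) of Westling et al.

The least squares projection $\Pi$ onto $\Theta$ is band-preserving (Robertson et al., 1988). So is *sequential isotonization* $\Pi^{(d)}\cdots\Pi^{(1)}$, where $\Pi^{(j)}$ applies univariate isotonic regression to every line in direction $j$. Indeed, each $\Pi^{(j)}$ preserves order and sums and fixes $\Theta$. Order preservation, applied to two parallel lines, shows that it retains monotonicity in the other directions. Sequential rearrangements and mixtures of these procedures are further examples.

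If the true function is $\theta\in\Theta$ and the initial error is $e$, the error after correction is
$$T_\theta e:=T(\theta+e)-\theta .$$
A *loss* is a convex function $\rho:\mathbb R^G\to\mathbb R$. It is *even* if $\rho(-e)=\rho(e)$. We say that $T$ is *harmless* for $\rho$ if $\rho(T_\theta e)\le\rho(e)$ for all $\theta\in\Theta$ and all $e$. This is the form of Theorem 1(i) of Westling et al., which covers every estimator and every sample.

A *segment* is a set of consecutive points on a line parallel to an axis, and an *edge* is a segment with two points. Connectedness refers to the graph with these edges. A *segment averaging* is a linear map $A$ that replaces a function by its mean on each member of a partition of $G$ into segments, all in one direction. Single points are allowed as segments. An *edge averaging* averages over one edge and changes nothing else.

### 2.2 Optimality of the projected estimator

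Our first result is a lower bound for all band-preserving corrections.

**Theorem 1.** *Let $d\ge1$ and let $T$ be band-preserving. For every loss $\rho$, every $e\in\mathbb R^G$ and every $\theta\in\Theta$, there exists $\theta'\in\Theta$ with $\rho(T_{\theta'}e)\ge\rho(\Pi_\theta e)$. In particular,*
$$\sup_{\theta\in\Theta}\rho(\Pi_\theta e)\ \le\ \sup_{\theta\in\Theta}\rho(T_\theta e).$$

The initial error is the same on both sides, and the loss need not be even or related to squared error. Thus, whatever damage the projection can do, every competitor can be made to do as well. The proof is valid on any finite partially ordered set.

Condition (T3) cannot be dropped. Weighted isotonic regression satisfies (T1) and (T2) and is harmless for its own weighted $L_2$ norm. By Proposition 1 below, $\Pi$ is not harmless for that norm unless the weights are constant.

We prove Theorem 1 via two lemmas. The first describes what (T1)–(T3) force a correction to do.

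**Lemma 1.** *Let $T$ be band-preserving, $\theta\in\Theta$ and $y,e\in\mathbb R^G$.*

*(i) $Ty$ and $y$ have the same sum, and $\langle Ty-y,\theta\rangle\ge0$.*

*(ii) If distinct values of $\theta$ differ by at least $2\|e\|_\infty$, then $T_\theta e$ and $e$ have the same sum on each level set of $\theta$.*

*(iii) $T_\theta e$ is a convex combination of permutations of $e$.*

The second lemma exchanges the roles of the error and of a linear functional applied to it.

**Lemma 2.** *Let $T$ be band-preserving. For all $\theta\in\Theta$ and $\phi,e\in\mathbb R^G$, there exists $\theta'\in\Theta$ with $\langle\phi,T_{\theta'}e\rangle\le\langle\Pi_\theta\phi,e\rangle$.*

### 2.3 Losses that a correction never increases

On a fixed grid, Theorem 1 reduces harmlessness to a linear condition.

**Proposition 1.** *For $d\ge1$ and an even loss $\rho$, the following are equivalent: (a) some band-preserving correction is harmless for $\rho$; (b) $\Pi$ is harmless for $\rho$; (c) $\rho(Ae)\le\rho(e)$ for all $e$ and all edge averagings $A$.*

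In applications, the grid is refined as the sample grows while the loss stays fixed. To describe this, we identify $\mathbb R^{G_m}$ with the space $V_m$ of functions on $[0,1)^d$ that are constant on each of the $m^d$ cubes, or *cells*, of side $1/m$. This corresponds to nearest-neighbor interpolation. We set $V:=\bigcup_{j\ge1}V_{2^j}$. A function $\rho$ on $V$ is *symmetric* if $\rho(\pi e)=\rho(e)$ for every dyadic $k$, every $e\in V_k$ and every permutation $\pi$ of the $k^d$ cells.

**Theorem 2.** *Let $d\ge2$ and let $\rho:V\to\mathbb R$ be even and convex. The following are equivalent:*

*(i) on infinitely many dyadic grids, some band-preserving correction is harmless for $\rho$;*

*(ii) on every dyadic grid, every band-preserving correction is harmless for $\rho$;*

*(iii) $\rho$ is symmetric.*

Hence, among even convex losses, the classical guarantee for symmetric losses admits no extension when $d\ge2$. A protected loss may depend on the distribution of the values of the error, but not on where those values occur. The examples of Section 4 show that the theorem is false for $d=1$. Evenness is needed as well: by Lemma 1(i), the loss $e\mapsto-\int t_1e(t)\,dt$ is never increased.

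The failure for non-symmetric losses also appears in the risk of a sample mean, at first order.

**Corollary 1.** *Let $d\ge2$ and let $\rho$ be a seminorm on $V$ that is not symmetric. On every sufficiently fine dyadic grid, there exist $c>0$ and bounded i.i.d. vectors $X_1,X_2,\ldots\in\mathbb R^G$ with mean $\theta_0\in\Theta$ such that $\theta_n:=n^{-1}\sum_{i\le n}X_i$ satisfies*
$$E\rho(T\theta_n-\theta_0)\ \ge\ E\rho(\theta_n-\theta_0)+cn^{-1/2}$$
*for every $n$ and every band-preserving $T$.*

The function $\theta_0$ in this example has one tie, so there is no conflict with asymptotic equivalence results for strictly monotone functions.

We prove Proposition 1 and Theorem 2 via two more lemmas. The first shows that isotonic regression and segment averaging can be built from one another.

**Lemma 3.** *(i) For every partition of $G$ into segments in one direction and every $e$, there exists $\theta\in\Theta$ such that $\Pi_\theta e$ is the isotonic regression of $e$ on each segment separately. The level sets of $\theta$ are these segments, and its distinct values differ by at least $2\|e\|_\infty$. The associated averaging satisfies $Ae=-\Pi_\theta(-\Pi_\theta e)$.*

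*(ii) For all $\theta\in\Theta$, $e$ and $j$, the function $\Pi^{(j)}(\theta+e)-\theta$ is a convex combination of functions $Ae$ with $A$ a segment averaging.*

Let $\mathscr W$ be the closure of the set of finite products of edge averagings on $G_m$, including the identity. It is closed under products and transposition. When $m=kM$ for an integer $M$, we have $V_k\subseteq V_m$, and we define
$$\delta:=\frac{k^d}{m^{d-1}}=\frac m{M^d},\qquad \varepsilon:=(16d+42)\,\delta^{1/(3d)}.$$
The next lemma shows that local averaging can nearly carry out any permutation of the coarse cells.

**Lemma 4.** *Suppose that $d\ge2$, $m=kM$ and $\varepsilon<1$. For every permutation $\pi$ of the $k^d$ cells, there exist $W\in\mathscr W$ and a doubly stochastic matrix $D$ on the cells such that $We=(1-\varepsilon)\pi e+\varepsilon De$ for all $e\in V_k$.*

The quantity $\delta$ compares the length of a path across the grid with the number of grid points in a cell. When $d\ge2$, two distant cells can be joined by a path of negligible volume. When $d=1$, they cannot.

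## 3 Refined results under additional structure

In this section, $\rho$ is a seminorm on one finite grid.

### 3.1 Special case I: no inflation on a single grid

For $m=kM$, let $\alpha(k,m)\in[1,\infty]$ be the smallest constant such that $\rho(\pi e)\le\alpha(k,m)\rho(e)$ for all $e\in V_k$, all permutations $\pi$ of the $k^d$ cells, and all seminorms $\rho$ on $\mathbb R^{G_m}$ for which some band-preserving correction is harmless.

**Theorem 3.** *Let $d\ge2$, $k\ge3$ and $m=kM$. Then*
$$\alpha(k,m)\ \ge\ \big[1-\exp\{-3/(d\delta)\}\big]^{-1},$$
*and $\alpha(k,m)\le(1-2\varepsilon)^{-1}$ if $\varepsilon<1/2$. Consequently, for fixed $d$, $\alpha(k,m)\to1$ along a sequence of such pairs if and only if $k^d/m^{d-1}\to0$.*

A protected seminorm is thus nearly symmetric on errors of resolution $k\ll m^{1-1/d}$. For $k\gg m^{1-1/d}$, it can be arbitrarily far from symmetric.

### 3.2 Special case II: inflation by a constant factor

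One might accept some inflation in exchange for a more relevant loss. Let $K_T(\rho)\in[1,\infty]$ be the smallest constant such that $\rho(T_\theta e)\le K_T(\rho)\rho(e)$ for all $\theta\in\Theta$ and $e$. We write $K=K(\rho):=K_\Pi(\rho)$. By Theorem 1,
$$K(\rho)=\min\{K_T(\rho):T\text{ is band-preserving}\}.$$
Let $\kappa\in[1,\infty]$ be the smallest constant such that $\rho(Ae)\le\kappa\rho(e)$ for all $e$ and all segment averagings $A$. For even $m$, let $h_j(t):=1$ if $t_j\le m/2$ and $h_j(t):=-1$ otherwise.

**Theorem 4.** *(i) For every $d\ge1$ and every seminorm, $\kappa^{1/2}\le K\le\kappa^d$.*

*Suppose further that $d\ge2$, $m$ is even and $K<\infty$, and set $C:=384\,d^2K^{6d+6}$.*

*(ii) If $e$ and $f$ are centered and $|f|\le|e|$, then $\rho(f)\le C\rho(e)$.*

*(iii) For every centered $e$,*
$$C^{-1}\rho(h_1)\|e\|_1\ \le\ \rho(e)\ \le\ C\rho(h_1)\|e\|_\infty .$$

The constants do not depend on $m$. Part (i) characterizes the sequences of seminorms whose inflation stays bounded as the grid is refined. Part (ii) says that such seminorms can neither reward cancellation between signs nor penalize oscillation by more than a constant factor. Part (iii) says that the supremum norm is the strongest of them and the $L_1$ norm the weakest. Since $C$ is polynomial in $K$, a seminorm that violates (ii) or (iii) by a power of $m$ is inflated by a power of $m$ under every band-preserving correction.

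## 4 Illustrative examples

### 4.1 Example 1: Cumulative error

Let $\rho_{\rm cum}(e):=\max_{a\in G}|\sum_{t\le a}e(t)|$, which measures the error in the integrals of $\theta_0$ over lower orthants. For $d=1$, an edge averaging replaces one partial sum by the mean of its two neighbors. Hence $K=1$, which is a discrete form of Marshall's lemma.

**Proposition 2.** *If $d\ge2$ and $m$ is even, then $\tfrac12m^{d-1}\le K(\rho_{\rm cum})\le1+d\,2^{d+1}m^{d-1}$.*

### 4.2 Example 2: Total variation of the error

Let $\rho_{\rm tv}(e)$ be the sum of $|e(s)-e(t)|$ over all edges $\{s,t\}$. For $d=1$, condition (c) of Proposition 1 follows from the triangle inequality, so again $K=1$.

**Proposition 3.** *If $d\ge2$ and $m$ is even, then $\tfrac12(m-1)\le K(\rho_{\rm tv})\le2dm$.*

In both examples, the lower bound applies to every band-preserving correction, and the projection attains its order.

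### 4.3 Example 3: Studentized supremal error

For a positive function $\sigma$, let $\rho_\sigma(e):=\|e/\sigma\|_\infty$. Directly from the definition,
$$\kappa=\max_I\ \frac{|I|^{-1}\sum_{t\in I}\sigma(t)}{\min_{t\in I}\sigma(t)},$$
where $I$ ranges over segments. This is the Muckenhoupt $A_1$ constant of $\sigma$ along lines. By Theorem 4(i), a harmless band-preserving correction exists only if $\sigma$ is constant, and the inflation stays bounded exactly when this ratio does.

For instance, $\sigma(t)=t_1^{-1/2}$ gives $\kappa\le2$, so that $K\le2^d$ for all $m$. Yet moving a point mass can change $\rho_\sigma$ by a factor of $m^{1/2}$. Bounded inflation therefore does not imply approximate symmetry, and Theorems 2 and 4 describe different classes of losses.

## 5 Discussion

We considered two ways of strengthening the finite-sample guarantee of Westling et al.: changing the correction and changing the loss. Among band-preserving corrections, the first gives no improvement in the worst case. Among even convex losses on fine grids in dimension $d\ge2$, the second gives nothing beyond the symmetric losses. When the target is an integral or a measure of variation of a multivariate function, the effect of the correction must therefore be assessed using properties of the particular estimator or true function.

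Some questions remain. Theorem 1 compares worst cases for a given error. It does not rank corrections at a fixed $\theta_0$, nor by maximal risk under a given error distribution. The threshold in Theorem 3 is sharp, but we do not claim that the rate $\delta^{1/(3d)}$ or the exponents in Theorem 4 are. It would also be of interest to study corrections that do not satisfy (T3), such as the envelope procedure of Daouia and Park (2013).

## Appendix A: Proof of Theorem 1

**Proof of Lemma 1.** Taking $\ell=u=\theta$ in (T2) shows that $T$ fixes $\Theta$. Let $a:=\min y$ and $b:=\max y$, viewed as constant functions. Applying (T3) to the bands $[a,y]$ and $[y,b]$ gives $\sum Ty=\sum y$.

Let $U$ be a nonempty upper set, that is, a set whose indicator is in $\Theta$. For $c\le\min_Uy$, let $y_c$ equal $y$ on $U$ and $c$ elsewhere. Then $c\le y_c\le c+(b-c)1_U$, and both bounds are monotone. By (T1), $Ty_c=c$ off $U$. Since sums are preserved,
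$$\sum_UTy_c=\sum_Uy.\tag{A.1}$$
Taking $c=a$ gives $y_c\le y$, so $\sum_UTy\ge\sum_Uy$. Every element of $\Theta$ is a constant plus a non-negative combination of indicators of upper sets, and (i) follows.

For (ii), let $y=\theta+e$, let $U=\{\theta\ge v\}$ be nonempty, and take $c=\min_Uy$. The assumption gives $y\le c$ off $U$, so $y\le y_c$. Then (A.1) gives $\sum_UTy\le\sum_Uy$, and equality holds by the previous paragraph. Taking differences over $v$ proves (ii).

For (iii), let $y=\theta+e$, $c\in\mathbb R$ and $z:=\max(y,\theta+c)$. By (T1), $Tz\ge\max(Ty,\theta+c)$. Therefore
$$\sum(T_\theta e-c)_+\le\sum(Tz-\theta-c)=\sum(z-\theta-c)=\sum(e-c)_+ .$$
Together with $\sum T_\theta e=\sum e$, this says that $e$ majorizes $T_\theta e$. The theorems of Hardy–Littlewood–Pólya and Birkhoff (Marshall, Olkin and Arnold, 2011, Chapters 2 and 4) give (iii). ∎

**Proof of Lemma 2.** Let $\mu:=\Pi(\theta+\phi)$, $r:=\theta+\phi-\mu$ and $\psi:=\mu-\theta=\Pi_\theta\phi$, so that $\phi=\psi+r$. Since $\Pi$ is the projection onto a convex cone,
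$$\langle r,\mu\rangle=0\quad\text{and}\quad\langle r,f\rangle\le0\ \text{ for all }f\in\Theta .$$
Take $\theta':=\lambda\mu$, with $\lambda>0$ large enough that Lemma 1(ii) applies to $\theta'$ and $e$. Let $g:=T_{\theta'}e$. Then
$$\langle r,g\rangle=\langle r,T(\theta'+e)\rangle-\lambda\langle r,\mu\rangle\le0 .$$
Lemma 1(ii) gives $\langle\mu,g-e\rangle=0$, and Lemma 1(i) with $y=\theta'+e$ gives $\langle\theta,g-e\rangle\ge0$. Hence $\langle\psi,g\rangle\le\langle\psi,e\rangle$. Adding the two inequalities yields $\langle\phi,g\rangle\le\langle\psi,e\rangle$. ∎

**Proof of Theorem 1.** Let $-\phi$ be a subgradient of $\rho$ at $\Pi_\theta e$. We apply Lemma 2 twice. The first application is to the correction $\Pi$, with $e$ and $\phi$ interchanged. It gives $\theta_1\in\Theta$ with $\langle e,\Pi_{\theta_1}\phi\rangle\le\langle\Pi_\theta e,\phi\rangle$. The second is to $T$ and $\theta_1$. It gives $\theta'\in\Theta$ with $\langle\phi,T_{\theta'}e\rangle\le\langle\Pi_{\theta_1}\phi,e\rangle$. Therefore
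$$\rho(T_{\theta'}e)\ \ge\ \rho(\Pi_\theta e)-\langle\phi,T_{\theta'}e-\Pi_\theta e\rangle\ \ge\ \rho(\Pi_\theta e).\qquad∎$$

## Appendix B: Proofs of Proposition 1 and Theorem 2

We use the following fact. Cyclic products of finitely many orthogonal projections converge to the projection onto the intersection of their ranges (Halperin, 1962). Hence the map that averages over a connected set and changes nothing else belongs to $\mathscr W$. In particular, so does every segment averaging.

**Proof of Lemma 3.** (i) Order the segments lexicographically by the $d-1$ coordinates that are constant on them, and then by position along the line. The rank $\mu(t)$ of the segment containing $t$ is a monotone function. Let $\theta:=\lambda\mu$ with $\lambda>2\|e\|_\infty$, and let $g$ be the isotonic regression of $e$ on each segment separately.

The function $\theta+g$ minimizes the least squares criterion for $\theta+e$ subject only to the constraints within segments. It lies in $\Theta$ because $\|g\|_\infty\le\|e\|_\infty$. Hence $\Pi_\theta e=g$. The same argument applies to $-g$. Since $-g$ is non-increasing on each segment, its isotonic regression there is its mean. Thus $\Pi_\theta(-g)=-Ag=-Ae$.

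(ii) Univariate isotonic regression averages its argument over a partition into intervals. The continuous map $x\mapsto\Pi^{(j)}(\theta+xe)$ therefore agrees, at each $x\in[0,1]$, with one of the finitely many affine maps $x\mapsto A\theta+xAe$. It is thus piecewise affine with slopes of the form $Ae$. Integrating over $[0,1]$ and using $\Pi^{(j)}\theta=\theta$ proves the claim. ∎

**Proof of Proposition 1.** Theorem 1 shows that (a) implies (b). Lemma 3(i) and evenness show that (b) implies (c). If (c) holds, continuity of $\rho$ gives
$$\rho(We)\le\rho(e)\quad\text{for all }W\in\mathscr W\text{ and all }e.\tag{B.1}$$
By Lemma 3(ii) and convexity, no step of sequential isotonization increases the loss. This gives (a). ∎

**Proof of Lemma 4.** A product of averagings over sets $B_1,B_2,\dots$ describes a particle that, at step $i$, jumps to a uniform point of $B_i$ if it is in $B_i$ and otherwise stays put. We will finish every such product by averaging within each cell. The resulting map acts on $V_k$ as a doubly stochastic matrix on the cells. Its entries are the probabilities that a particle started uniformly in one cell ends in another.

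It suffices to make the probability of going from $c$ to $\pi(c)$ at least $1-\varepsilon$ for every cell $c$. Every permutation is a product of two involutions. We may therefore assume that $\pi$ is an involution, provided that we achieve probability $1-\varepsilon/2$.

Set $\eta:=\delta^{1/(3d)}$, which is less than $1/74$, and $N:=\lceil\eta^{-2}\rceil\le2\eta^{-2}$. Since $M^{-d}\le\delta=\eta^{3d}\le\eta^6$, we have
$$N^{-1/2}\le\eta,\qquad N/M\le2\eta,\qquad N^2\delta\le4\eta .\tag{B.2}$$

*Parts and channels.* Give the grid points of each cell local coordinates in $\{0,\dots,M-1\}^d$. Let $\Gamma$ be the set of grid points with at least $d-1$ local coordinates equal to zero. The *corner* of a cell is its local origin, and its *spine* is the segment through the corner in direction 1. Spines lie in $\Gamma$, and any two corners are joined by a path in $\Gamma$ with at most $dm$ points.

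Let $w:=\lfloor(M-1)/N\rfloor$. For $a=1,\dots,N$, the $a$th *part* of a cell consists of its points outside $\Gamma$ with first local coordinate in $\{(a-1)w+1,\dots,aw\}$. Each part has $v:=w(M^{d-1}-1)$ points. Together the parts fill a fraction at least
$$(1-N/M)(1-1/M)\ge1-4\eta$$
of the cell. In particular, $v\ge M^d/(2N)$.

We treat the pairs of cells exchanged by $\pi$ one after another. Let $\{c,c'\}$ be such a pair, with parts $P_a$ and $P'_b$. Let $\Lambda\subseteq\Gamma$ consist of the two spines and a path joining the two corners, so that $|\Lambda|\le(d+2)m$. Each part forms a box together with a piece of its spine, so $P_a\cup P'_b\cup\Lambda$ is connected. We average over these sets for all $(a,b)\in\{1,\dots,N\}^2$, in lexicographic order.

*Motion of a particle.* A particle lying in a part is not moved by the steps for other pairs of cells. This already gives the required probability for cells fixed by $\pi$.

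Consider a particle started uniformly in the parts of $c$. As long as it avoids $\Lambda$, it takes part in at most $2N$ steps. At each of them it lands in $\Lambda$ with probability at most
$$|\Lambda|/(2v)\le(d+2)N\delta .$$
Otherwise, at step $(a,b)$, it lands in $P_a$ or in $P'_b$ with equal probabilities. Its next step is $(a,b+1)$ in the first case and $(a+1,b)$ in the second. It stops when an index exceeds $N$.

Except on an event of probability at most $2(d+2)N^2\delta$, the particle thus follows a walk driven by fair coin tosses. The walk starts at $(a,1)$ with $a$ uniform. Let $X$ be the number of increments of the first index before the $N$th increment of the second, in an infinite sequence of tosses. Then $X$ is negative binomial with mean $N$ and variance $2N$. The walk ends in $c$ rather than $c'$ exactly when $X\le N-a$. This has probability
$$\frac{E(N-X)_+}{N}=\frac{E|X-N|}{2N}\le N^{-1/2}.$$
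The same argument applies to a particle started in $c'$, with the indices interchanged. By (B.2), the total probability of ending in the wrong cell is at most
$$4\eta+8(d+2)\eta+\eta=\varepsilon/2.\qquad∎$$

**Proof of Theorem 2.** Lemma 1(iii) and convexity show that (iii) implies (ii), and (ii) clearly implies (i).

Assume (i), and fix a dyadic $k$, $e\in V_k$ and $\pi$. By Proposition 1, (B.1) holds on arbitrarily fine dyadic grids. On these grids, Lemma 4 gives
$$\rho\{(1-\varepsilon)\pi e+\varepsilon De\}\le\rho(e),$$
with $\varepsilon\to0$ as $m\to\infty$. The argument of $\rho$ converges to $\pi e$ in the finite-dimensional space $V_k$, on which $\rho$ is continuous. Hence $\rho(\pi e)\le\rho(e)$. Applying this to $\pi e$ and $\pi^{-1}$ gives equality. ∎

## Appendix C: Proof of Corollary 1

By Theorem 2 and Proposition 1, every sufficiently fine dyadic grid has an edge $\{s,t\}$, $s<t$, whose averaging $A$ satisfies $\rho(Ae)>\rho(e)$ for some $e$. Changing sign if necessary, we may assume that $e(s)>e(t)$. Let $\theta_0$ be the function in Lemma 3(i) for the partition into $\{s,t\}$ and single points. Let $X_i:=\theta_0+Z_ie$ for independent uniform signs $Z_i$. Then $\theta_n=\theta_0+ze$, where $z:=\bar Z_n\in[-1,1]$.

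If $z\le0$, then $\theta_n\in\Theta$ and $T\theta_n=\theta_n$. If $z>0$, Lemma 1(ii) shows that $g:=T\theta_n-\theta_0$ equals $ze$ off the edge and has the same sum as $ze$ on it. Also $g(s)\le g(t)$. Therefore $zAe$ is a convex combination of $ze$ and $g$, so that
$$\rho(zAe)\le\max\{\rho(ze),\rho(g)\}.$$
Since $\rho(zAe)>\rho(ze)$, it follows that $\rho(g)\ge z\rho(Ae)$. The excess risk is thus at least $\{\rho(Ae)-\rho(e)\}E(\bar Z_n)_+$. By Khintchine's inequality, this is at least a positive multiple of $n^{-1/2}$. ∎

## Appendix D: Proof of Theorem 3

For the upper bound, let $\rho^\circ:=\max_\pi\rho(\pi e)$. Birkhoff's theorem gives $\rho(De)\le\rho^\circ$ for every doubly stochastic $D$ on the cells. By Proposition 1, (B.1) and Lemma 4,
$$(1-\varepsilon)\rho(\pi e)\le\rho(e)+\varepsilon\rho^\circ$$
for every $\pi$. Maximizing over $\pi$ gives $(1-2\varepsilon)\rho^\circ\le\rho(e)$.

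For the lower bound, we use Proposition 2.1 of Gollin et al. (2024). It states that, if $p$ is obtained from the unit mass at a vertex $x$ of a connected graph by finitely many edge averagings, then every set $S$ satisfies
$$\sum_{t\in S}p(t)\ \le\ 1-\prod_{t\in S}\frac{\operatorname{dist}(x,t)}{\operatorname{dist}(x,t)+1}.\tag{D.1}$$

Let $c$ and $c'$ be cells in opposite corners of the grid, fix $x\in c$, and define
$$\rho(e):=\sup_{W\in\mathscr W}|(We)(x)| .$$
This seminorm is not increased by any edge averaging, so $\Pi$ is harmless for it by Proposition 1. Clearly $\rho(1_c)=1$. Every point of $c'$ is at graph distance at least $\Delta:=d(k-2)M\ge dm/3$ from $x$. Since $(W1_{c'})(x)=\sum_{t\in c'}(W^\top1_{\{x\}})(t)$, inequality (D.1) yields
$$\rho(1_{c'})\le1-\Big(\frac\Delta{\Delta+1}\Big)^{M^d}\le1-e^{-M^d/\Delta}\le1-e^{-3/(d\delta)} .$$
The functions $1_c$ and $1_{c'}$ are permutations of each other, which proves the lower bound. The last statement follows from the two bounds. ∎

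## Appendix E: Proof of Theorem 4

Lemma 3(i) gives $\kappa\le K^2$. Lemma 3(ii) shows that sequential isotonization inflates $\rho$ by at most $\kappa^d$, so $K\le\kappa^d$ by Theorem 1. This proves (i).

For a linear map $B$, let $\|B\|$ be the smallest constant with $\rho(Be)\le\|B\|\rho(e)$ for all $e$. We identify a function with the operator of multiplication by it. Let $R_j$ average over each full line in direction $j$. Set $Q_j:=I-R_j$ and $Q:=I-R_1\cdots R_d$. The $R_j$ commute, and $Q$ subtracts the overall mean. We show in three steps that
$$\|Q\phi Q\|\le384\,d^2\kappa^{2d+3}\quad\text{whenever }\|\phi\|_\infty\le1.\tag{E.1}$$

*Step 1: one direction.* If $S$ is a union of lines in direction $j$, then $1_S$ commutes with $Q_j$. Moreover, $1_SQ_j$ is the identity minus a segment averaging, so
$$\|1_SQ_j\|\le2\kappa.\tag{E.2}$$
Choose $i\ne j$, which is possible because $d\ge2$. Partition $G$ into the edges in direction $i$ with $t_i\in\{2a-1,2a\}$, $a=1,\dots,m/2$. Let $S$ be either $\{t:t_i\text{ odd}\}$ or $\{t:t_i\text{ even}\}$.

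Given $F\subseteq G$, let $A$ average over those edges of the partition whose endpoint in $S$ belongs to $F$. Then $1_S(I-A)1_S=\frac121_S1_F$, so
$$1_SQ_j1_FQ_j=2\,(1_SQ_j)(I-A)(1_SQ_j).$$
The right side has norm at most $16\kappa^3$. Summing over the two choices of $S$ gives $\|Q_j1_FQ_j\|\le32\kappa^3$. The positive and negative parts of $\phi$ are convex combinations of indicators, and hence $\|Q_j\phi Q_j\|\le64\kappa^3$.

*Step 2: two directions.* Let $i\ne j$. Since $h_i^2=1$ and $Q_ih_iR_i=h_iR_i$, writing $I=Q_i+R_i$ gives
$$Q_i\phi Q_j=(Q_i\phi Q_i)\,Q_j+\{Q_i(\phi h_i)Q_i\}\,(h_iQ_j)\,R_i .$$
The function $h_i$ is constant on lines in direction $j$, so $\|h_iQ_j\|\le4\kappa$ by (E.2). Step 1 now gives
$$\|Q_i\phi Q_j\|\le128\kappa^4+256\kappa^5\le384\kappa^5 .$$
By Step 1, the final bound also holds for $i=j$.

*Step 3: summation.* We have the telescoping identity
$$Q=\sum_{j=1}^dQ_jR_1\cdots R_{j-1}.\tag{E.3}$$
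It expresses $Q\phi Q$ as a sum of $d^2$ terms, each of norm at most $\kappa^{2d-2}\cdot384\kappa^5$. This proves (E.1).

For (ii), write $f=\phi e$ with $\|\phi\|_\infty\le1$. Since $e$ and $f$ are centered, $f=Q\phi Qe$, and (E.1) applies.

The upper bound in (iii) follows from (ii), because $|e|\le\|e\|_\infty|h_1|$. For the lower bound, let $H$ replace a function by its mean on each of the two halves $\{h_1=\pm1\}$. This is a product of $d$ segment averagings, so $\|H\|\le\kappa^d$. With $\phi:=h_1\operatorname{sign}(e)$, we have
$$HQ\phi Qe=HQ(h_1|e|)=\|e\|_1h_1 .$$
Hence $\|e\|_1\rho(h_1)\le384\,d^2\kappa^{3d+3}\rho(e)\le C\rho(e)$. ∎

## Appendix F: Proofs of Propositions 2 and 3

**Proof of Proposition 2.** For the lower bound, let $e(t):=(-1)^{t_1+\dots+t_d}$, so that $\rho_{\rm cum}(e)=1$. Apply Lemma 3(i) to the partition into single points and the edges in direction 1 with $t_1\in\{1,2\}$. On the orthant $\{t_1=1\}$, the entries $+1$ become $0$ and the entries $-1$ are unchanged. The sum over this orthant becomes $-m^{d-1}/2$.

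For the upper bound, fix $\theta$, $e$ and $O:=\{t:t\le a\}$. Let $\mu:=\Pi(\theta+e)$, $g:=\mu-\theta$ and $r:=e-g$. We use two facts.

- If $s\le t$ and $\mu(s)=\mu(t)$, then $g(s)\ge g(t)$.
- The sum of $r$ over any upper set is non-positive, and its sum over any level set of $\mu$ is zero. The latter holds because $\mu\pm x1\{\mu\ge v\}\in\Theta$ for small $x>0$. Consequently, $r$ has non-positive sum over any set that is an upper set relative to a level set of $\mu$.

Writing $t\wedge a$ for the component-wise minimum, define
$$\begin{aligned}L&:=\{s\in O:\ \mu(t)=\mu(s)\text{ and }g(t)>0\text{ for some }t\notin O\text{ with }t\ge s\},\\U&:=\{t\notin O:\ \mu(t)=\mu(t\wedge a)\text{ and }g(t)\le0\}.\end{aligned}$$
Then $g>0$ on $L$ and $g\le0$ on $U$.

The set $Y:=(O\setminus L)\cup U$ meets each level set of $\mu$ in a relative upper set. To see this, let $s\in Y$, $t\ge s$ and $\mu(t)=\mu(s)$. If $t\in O$, then $s\in O\setminus L$, which forces $t\notin L$. If $t\notin O$, then $g(t)\le0$, either because $s\in O\setminus L$ or because $s\in U$. Moreover, $\mu(t)=\mu(s\wedge a)\le\mu(t\wedge a)\le\mu(t)$, so $t\in U$. It follows that $\sum_Yr\le0$. Since $O$ is the complement of an upper set,
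$$0\le\sum_Or\le\sum_Lr-\sum_Ur\le\sum_Le-\sum_Ue.\tag{F.1}$$

We next show that each of $U$ and $L$ is a disjoint union of at most $dm^{d-1}$ segments. Split the complement of $O$ according to the first index $j$ with $t_j>a_j$, and split the $j$th piece into segments along the lines in direction $j$. On each such segment $t\wedge a$ is constant. The condition $\mu(t)=\mu(t\wedge a)$ therefore defines an initial part, on which $g$ is non-increasing. Thus $U$ meets the segment in a segment or not at all.

For $s\in O$ and $a_j<m$, let $s^j$ be $s$ with its $j$th coordinate replaced by $a_j+1$. Define
$$L_j:=\{s\in O:\mu(s^j)=\mu(s),\ g(s^j)>0\},$$
with $L_j$ empty if $a_j=m$. Every $t\notin O$ with $t\ge s$ satisfies $s\le s^j\le t$ for some $j$, so $L=\bigcup_jL_j$. A nonempty intersection of $L_j$ with a line in direction $j$ is a segment on which $\mu$ is constant. If $s'\le s\in L_i$ and $\mu(s')=\mu(s)$, then $s'\le(s')^i\le s^i$, so $s'\in L_i$. Removing $L_1,\dots,L_{j-1}$ therefore deletes only an initial part of each segment of $L_j$. This proves the claim.

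By inclusion–exclusion, the sum of $e$ over a segment is at most $2^d\rho_{\rm cum}(e)$ in absolute value. Inequality (F.1) now gives
$$\Big|\sum_Og\Big|\le\Big|\sum_Oe\Big|+\sum_Or\le(1+d\,2^{d+1}m^{d-1})\,\rho_{\rm cum}(e).\qquad∎$$

**Proof of Proposition 3.** Let $e:=1\{t_1\le m/2\}$, so that $\rho_{\rm tv}(e)=m^{d-1}$. Apply Lemma 3(i) to the partition into single points and the full lines in direction 1 with $t_2$ even. The corrected error equals $1/2$ on these lines and $e$ elsewhere. Each of the $(m-1)m^{d-1}$ edges in direction 2 then carries a jump of $1/2$, which proves the lower bound.

For the upper bound, let $e$ be arbitrary with mean $\bar e$, and let $g:=\Pi_\theta e$. Every point lies on at most $2d$ edges. Using Lemma 1(iii) and then (E.3), we obtain
$$\rho_{\rm tv}(g)\le2d\sum_t|g(t)-\bar e|\le2d\sum_t|e(t)-\bar e|\le2d\sum_j\sum_t|Q_je(t)|\le2dm\,\rho_{\rm tv}(e).$$
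The last step holds because, on each line, $|Q_je|$ is at most the total variation of $e$ along that line. ∎
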